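# The Laplace principle under a positivity constraint, with application to Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emission tomography the unknown is nonnegative and often vanishes on part of its domain. A standard prior is then a Gaussian field conditioned on positivity. We determine the leading-order behavior of the resulting posterior in function space. For a Matérn prior of regularity $\alpha$ in dimension $d$, we prove that the constraint acts as an additional penalty $\kappa\int q^{-d/\alpha}$, where $\kappa$ depends only on $\alpha$ and $d$. The posterior concentrates at the minimizer of the objective with this penalty, and not at its mode. In a generalized linear inverse problem, its forward image is displaced from the truth by $n^{-\alpha/(2\alpha+d)}$ times a deterministic profile, whatever the degree of ill-posedness. When this profile is nonzero, every Gaussian approximation has total variation error tending to one, and credible intervals for generic smooth functionals have coverage tending to zero. For the Radon transform, coverage is lost even in regions of strictly positive intensity.

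**AMS 2020 Subject Classification:** 62F15, 62G20, 60G15

**Keywords:** Laplace approximation, Bayesian inverse problems, positivity constraint, entropic repulsion

## 1 Introduction

The Laplace approximation (LA) replaces a posterior by a Gaussian centered at its mode. With negative log likelihood $L$ and a Gaussian prior with Cameron–Martin space $H$, the mode minimizes
$$f(q)=L(q)+\tfrac12\|q\|_H^2 .$$
Katsevich and Spokoiny [1] justified the LA in arbitrarily high dimension for an inverse problem modeled on positron emission tomography (PET). Their total variation (TV) bound depends on an effective dimension, which counts the coordinates informed by the data. The other coordinates stay Gaussian and cost almost nothing.

That model leaves out a basic feature of PET: a tracer concentration is nonnegative, and may be zero on whole regions. The usual way to encode this is to condition the prior on $q\ge0$ [8]. In fixed dimension, doing so changes the shape of the posterior but leaves it within $O(n^{-1/2})$ of the mode [5].

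We show that in function space the effect is much larger. To remain positive at height about $\varepsilon$, a field of regularity $\alpha$ must be controlled in every cell of side $\varepsilon^{1/\alpha}$. This costs about $\varepsilon^{-d/\alpha}$ in log probability. The data cannot see such fine scales, but the constraint couples them to the coarse scales. Their net effect is to replace $f$ by
$$f_\kappa(q)=L(q)+\tfrac12\|q\|_H^2+\kappa\int q(x)^{-d/\alpha}\,dx .\tag{1.1}$$

Our contributions are as follows.

1. We prove that the constant $\kappa=\kappa(\alpha,d)$ exists, with matching upper and lower bounds, for every regularity and dimension.
2. We find the limit of the posterior, and the asymptotics of the marginal likelihood, in generalized linear inverse problems. Both are given by minimizing (1.1).
3. We deduce that Gaussian approximation and frequentist coverage fail, however smooth the prior is.

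### 1.1 Application to an inverse problem

We observe $n$ exponential-family measurements of $\mathcal Rq^*$, where $\mathcal R$ is a linear smoothing operator. Let $\varepsilon=n^{-\alpha/(2\alpha+d)}$. We prove that a posterior draw satisfies
$$\mathcal Rq=\mathcal Rq^*+\varepsilon w^*+o(\varepsilon)\qquad\text{in }L^2 ,$$
whereas the mode satisfies $\mathcal R\hat q=\mathcal Rq^*+o(\varepsilon)$. The profile $w^*$ is deterministic and solves a variational problem tied to the zero set of $q^*$.

For the Volterra operator, the model is monotone regression. With an integrated Ornstein–Uhlenbeck prior and a truth with a flat piece, the posterior error is of exact order $n^{-1/4}$. The usual rate at this smoothness, without any constraint, is $n^{-3/8}$. Thus imposing a constraint which the truth satisfies costs a power of $n$.

### 1.2 Related work

The high-dimensional LA bounds of [1, 4] have been sharpened by skew corrections [2] and by expansions of arbitrary order [3]. These works require a smooth log density around an interior mode. For unconstrained Gaussian priors, contraction rates and $\sqrt n$ inference on smooth functionals are established in [9, 10].

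For constrained posteriors, Bochkina and Green [5] obtain truncated Gaussian and Gamma limits in fixed dimension. Wang, Chen and Chewi [6] prove Poincaré inequalities in high dimension. Zhou et al. [7] show that truncated multivariate normal priors shift mass away from the boundary, and observe the resulting bias. Our theorems give the order, constant and shape of such a bias for the posterior in function space. We know of no earlier result of this kind.

### Organization

Section 2 states and proves the result on the prior. Section 3 treats the inverse problem, with proofs in Appendix A. Appendix B collects the Gaussian tools.

### Notation

Let $O=[0,1]^d$. The unadorned $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the asymptotic parameter.

## 2 Main results in the general setting

### 2.1 Set-up

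Fix $\gamma>d/2$. Let $\Pi_0$ be the law on $C(O)$ of the centered stationary Gaussian field $q$ with covariance $(2\pi)^{-d}\int e^{i\xi\cdot x}S(\xi)\,d\xi$, where
$$S(\xi)=(1+|\xi|^2)^{-\gamma}.$$
Its Cameron–Martin space is $H=H^\gamma(O)$. Put
$$\alpha=\gamma-\frac d2,\qquad \nu=\frac d\alpha,\qquad \vartheta=\frac{d}{\alpha+d}.$$
Given $\kappa>0$, define $\kappa_*$ by
$$\inf_{s>0}\,(Ps+\kappa s^{-\nu})=\kappa_*P^\vartheta,\qquad P\ge0 .\tag{2.1}$$
For $P>0$ the infimum is attained at $s=(\nu\kappa/P)^{1/(1+\nu)}$. This value of $s$ is also the derivative of $\kappa_*P^\vartheta$ in $P$.

### 2.2 The cost of positivity

**Theorem 2.1.** *There is $\kappa=\kappa(\alpha,d)\in(0,\infty)$ such that the following hold as $\varepsilon\to0$, with $N=\varepsilon^{-\nu}$.*

*(i) For every nonnegative $P\in L^1(O)$,*
$$\limsup\frac1N\log \mathbb E\Big[\mathbf 1\{q\ge0\}\,e^{-N\langle P,q/\varepsilon\rangle}\Big]\le-\kappa_*\int_O P^\vartheta .$$

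*(ii) For every smooth $u>0$ on $O$, every compact operator $\mathcal T$ from $L^2(O)$ to a Banach space, and every $\delta>0$,*
$$\liminf\frac1N\log\Pi_0\big(0\le q\le\delta,\ \|\mathcal T(q/\varepsilon-u)\|\le\delta\big)\ge-\kappa\int_Ou^{-\nu}.$$

By (2.1), the two bounds match. Together they say that a positive field with coarse profile $\varepsilon u$ costs $\kappa\int(\varepsilon u)^{-\nu}$, which is the last term of (1.1).

**Remark 2.2.** Take $d=\gamma=1$, the Ornstein–Uhlenbeck process. The theorem gives $-\log\mathbb E[\mathbf 1\{q\ge0\}e^{-\lambda\int q}]\sim\kappa_*\lambda^{2/3}$ as $\lambda\to\infty$. By the Feynman–Kac formula, this is asymptotic to the lowest Dirichlet eigenvalue of $-\frac12\partial_x^2+\lambda x$ on $(0,\infty)$. That eigenvalue is $2^{-1/3}|a_1|\lambda^{2/3}$, where $a_1$ is the first zero of the Airy function. Hence $\kappa=2|a_1|^3/27\approx0.947$.

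### 2.3 Comparison to prior work

Power-law entropic repulsion from a wall is a classical prediction in the physics of membranes and interfaces [11, 12]. For one-dimensional Markov fields it is understood rigorously through Airy asymptotics [13, 14], which are the origin of Remark 2.2. A general Matérn field has no Markov property. Moreover, the positive cone is not symmetric, so the Gaussian correlation inequality for symmetric sets does not apply.

Separating a self-similar field from a smoother remainder is an idea from the theory of small ball constants [15]. We use a finite-range decomposition as in [17], and the quantity $a(s)$ below is related to the persistence exponents of [16]. The main step is to optimize over all deterministic shifts of the field. This makes the upper bound factorize over blocks. For the lower bound, log-concavity lets us replace a rough optimal shift by a smooth one.

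### 2.4 Proof of Theorem 2.1

Choose a real radial $\phi\in C_c^\infty$ supported in $\{|x|\le1/2\}$, with $\int\phi=0$ and $\int_0^\infty t^{2\gamma-1}|\hat\phi(te_1)|^2dt=1$. Let $W_r$ be the centered stationary Gaussian field with spectral density
$$S_r(\xi)=\int_0^rt^{2\gamma-1}|\hat\phi(t\xi)|^2dt=r^{2\gamma}S_1(r\xi),$$
and let $W=W_1$. Then $W_r$ is continuous and has the law of $r^\alpha W(\cdot/r)$. Its restrictions to sets at distance at least $r$ are independent. The function $S_1$ is bounded and continuous, and $S_1(0)=0$.

**Lemma 2.3.** *Let $c_r=\sqrt{1-r}$.*

*(a) For small $r$ we may write $q=c_rW_r+V_r$ with independent summands. If $r=\ell\varepsilon^{1/\alpha}$, with $\ell$ and $\delta$ fixed, then*
$$-\log\mathbb P(\|V_r\|_\infty\le\delta\varepsilon)\le N\big(C(\delta\ell)^{-d/(\alpha+1)}+o(1)\big),\qquad C=C(\alpha,d).$$

*(b) If $A\subset O$ has positive measure, there is $c>0$ such that $\mathbb P(\|W_r\|_{L^1(A)}\le cr^\alpha)\le e^{-cr^{-d}}$ for small $r$.*

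*(c) If $O'$ is a cube and $\mathcal T$ is a compact operator from $L^2(O')$ to a Banach space, then $r^d\log\mathbb P(\|\mathcal TW_r\|>\delta r^\alpha)\to-\infty$ for every $\delta>0$.*

*Proof.* (a) We have $S_r\le\min(|\xi|^{-2\gamma},Cr^{2\gamma})$. Treating $|\xi|^2\ge\gamma/r$ and $|\xi|^2<\gamma/r$ separately gives $c_r^2S_r\le S$ for small $r$. Also $|\xi|^{-2\gamma}-S_r\lesssim r^{-2}|\xi|^{-2\gamma-2}$. Therefore
$$0\le S-c_r^2S_r\lesssim rS+r^{-2}(1+|\xi|^2)^{-\gamma-1}.$$
Apply Anderson's inequality, and then (B.3) with $\gamma$ and with $\gamma+1$. The negative log probability is at most
$$C+C(\delta\varepsilon/\sqrt r)^{-\nu}+C(\delta\varepsilon r)^{-d/(\alpha+1)},$$
which proves the claim.

(b) By the Lebesgue density theorem, there are $\gtrsim r^{-d}$ cubes of side $r$, at mutual distance at least $r$, in which $A$ has density at least $1/2$. Each contributes to the norm at least $r^{\alpha+d}$ times an independent copy of
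$$\inf\Big\{\int_E|W|:\ E\subset O,\ |E|\ge\tfrac12\Big\}.$$
This variable is almost surely positive, so Chernoff's bound applies.

(c) We have $\mathbb E\|W_r\|\lesssim r^\alpha$ and $\sup S_r\lesssim r^{2\alpha+d}$. Gaussian concentration gives $\mathbb P(\|W_r\|>tr^\alpha)\le e^{-ct^2r^{-d}}$ for large $t$. For fixed $v\in L^2$, dominated convergence and $S_1(0)=0$ give $\operatorname{Var}\langle v,W_r\rangle=o(r^{2\alpha+d})$. Now approximate $\mathcal T$ in norm by operators of finite rank. ∎

**Definition of $\kappa$.** Let $B_K=[0,K]^d$. For $s>0$ put
$$p_K(s)=\sup_{\varphi\in L^\infty(B_K)}\mathbb P\Big(W+\varphi\ge0\text{ a.e. on }B_K,\ \int_{B_K}(W+\varphi)\le sK^d\Big),\tag{2.2}$$
and let $a(s)=\liminf_{K\to\infty}-K^{-d}\log p_K(s)$.

For $r<1$, the field $W$ is $W_r$ plus an independent field. Conditioning on the latter and absorbing it into $\varphi$ gives $p_K(s)\le p_{K/r}(sr^{-\alpha})$. Hence $a(s)\ge r^{-d}a(sr^{-\alpha})$, which says that $s^\nu a(s)$ is nonincreasing in $s$. Define
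$$\kappa=\sup_{s>0}s^\nu a(s)=\lim_{s\to0}s^\nu a(s).\tag{2.3}$$

Taking $\varphi=s/2$, rescaling, and using Lemma 2.3(a), Anderson's inequality and (B.3), we get for large $K$
$$p_K(s)\ge\Pi_0(\|q\|_\infty\le sK^{-\alpha}/4)\ge e^{-Cs^{-\nu}K^d}.$$
So $\kappa<\infty$. Anderson's inequality also gives $p_K(s)\le\mathbb P(\|W\|_{L^1(B_K)}\le sK^d)$. So $\kappa>0$ by Lemma 2.3(b).

*Proof of Theorem 2.1(i).* For nonnegative $\lambda\in L^1(B_K)$, let
$$F_K(\lambda)=-\log\sup_\varphi\mathbb E\Big[\mathbf 1\{W+\varphi\ge0\text{ a.e. on }B_K\}\,e^{-\int_{B_K}\lambda(W+\varphi)}\Big]\ge0 .$$
We need two properties of $F_K$.

First, on the event $\sup_{B_K}|W|\le T$, truncating $\varphi$ to $[-T,T]$ cannot decrease the integrand. Consequently
$$e^{-F_K(\lambda')}\le\mathbb P\Big(\sup_{B_K}|W|>T\Big)+e^{2T\|\lambda'-\lambda\|_{L^1}}e^{-F_K(\lambda)}.$$
Thus $F_K$ is lower semicontinuous in $L^1$.

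Second, let $\lambda>0$ be constant. Splitting according to the average of $W+\varphi$ gives, for any $\eta>0$ and integer $I$,
$$e^{-F_K(\lambda)}\le\sum_{i=1}^Ie^{-\lambda K^d(i-1)\eta}p_K(i\eta)+e^{-\lambda K^dI\eta}.$$
It follows from this, (2.1) and (2.3) that
$$\liminf_{K\to\infty}K^{-d}F_K(\lambda)\ge\inf_{s>0}(\lambda s+a(s))\ge(\kappa_*-o(1))\lambda^\vartheta,\tag{2.4}$$
where $o(1)$ refers to $\lambda\to\infty$.

Now fix $K,\ell$ and take $r=\ell\varepsilon^{1/\alpha}$. Place cubes of side $Kr$ in $O$ with period $(K+1)r$. Outside these cubes, discard both the constraint and the nonnegative integrand $Pq$. Given $V_r$, the cubes are independent. The expectation in (i) is therefore at most
$$\exp\Big(-\sum_{x_0}F_K\big(c_r\ell^{\alpha+d}P(x_0+r\,\cdot)\big)\Big),$$
where $x_0$ runs over the corners of the cubes.

If $x$ is a Lebesgue point of $P$ and $x_0$ is the corner of its period cell, then $P(x_0+r\,\cdot)\to P(x)$ in $L^1(B_K)$. By lower semicontinuity and Fatou's lemma, the limit superior in (i) is at most
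$$-\ell^{-d}(K+1)^{-d}\int_OF_K\big(\ell^{\alpha+d}P(x)\big)\,dx .$$
Let $K\to\infty$ and then $\ell\to\infty$, using Fatou's lemma and (2.4). Since $(\alpha+d)\vartheta=d$, this proves (i). ∎

The lower bound rests on the next lemma.

**Lemma 2.4.** *Let $X=r^{-\alpha}W_r$. For every continuous $s>0$ on $O$,*
$$\liminf_{r\to0}r^d\log\mathbb P\big(-s\le X\le\log(1/r)\text{ on }O\big)\ge-\kappa\int_Os^{-\nu}.$$

*Proof. Step 1: independent blocks.* Extend $s$ to a positive continuous function on $\mathbb R^d$. Fix small $\eta,\sigma>0$ with $1/\sigma$ an integer. Tile $O'=[-\sigma,1+\sigma]^d$ by cubes $Q$ of side $\sigma$, and set
$$s_Q=\inf\{s(x):\operatorname{dist}(x,Q)\le\sigma\}-2\eta>0,\qquad \Lambda=\sum_Q|Q|(\kappa s_Q^{-\nu}+\eta).$$
Fix a large $K_0$. By (2.3), for each $Q$ there are $K_Q\ge K_0$ and a shift $\varphi_Q$ for which the event defining $p_{K_Q}(s_Q)$ has probability at least $\exp(-K_Q^d(\kappa s_Q^{-\nu}+\eta))$.

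Pack each $Q$ with blocks of side $rK_Q$ and period $r(K_Q+1)$, keeping all blocks at mutual distance at least $r$. On each block, define $\varphi$ as the rescaled copy of $\varphi_Q$. The event $E$ that all block events occur satisfies $\mathbb P(E)\ge e^{-\Lambda r^{-d}}$. For small $r$, the rest of $O'$ is covered by $J\le C_dr^{-d}/K_0$ cells of the grid $r\mathbb Z^d$. Call these the gap cells.

*Step 2: filling the gaps.* For a grid cell $e$, let $T_e=\lceil\sup_e|X|\rceil$. Only boundedly many blocks lie within distance $r$ of $e$. The other blocks are independent of $e$ and these blocks jointly. Hence $\mathbb P(T_e>t\mid E)\le Ce^{-ct^2}$ uniformly in $r$. So, given $E$, we have $\sup_{O'}|X|\le\log(1/r)$ with probability tending to one.

Split the gap cells into $2^d$ classes of independent cells. Fernique's theorem and Hölder's inequality give $\mathbb E\exp(c\sum_{\rm gap}T_e^2)\le C^J$, with constants depending only on $W$. By Markov's inequality and Cauchy–Schwarz, given $E$ we have with probability tending to one
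$$\sum_{\rm gap}T_e\le\tau r^{-d},\qquad \tau=C\sqrt{(\Lambda+1)/K_0}.$$

At most $2^{J+\tau r^{-d}}$ vectors of nonnegative integers satisfy this inequality. So there is a deterministic vector $(t_e)$ satisfying it for which
$$E'=E\cap\{T_e=t_e\text{ for all gap cells}\}\cap\Big\{\sup_{O'}|X|\le\log(1/r)\Big\}$$
has probability at least $e^{-(\Lambda+C\tau)r^{-d}}$. Set $\varphi=t_e$ on the part of each gap cell outside the blocks. On $E'$ we then have $X+\varphi\ge0$ a.e. on $O'$.

*Step 3: the averaged shift.* Fix a smooth probability density $\zeta$ supported in $\{|y|\le\sigma\}$. On $E'$, the average of $X+\varphi$ over a block in $Q$ is at most $s_Q$, and its integral outside the blocks is at most $2\tau$. Thus, uniformly on $O$,
$$(X+\varphi)*\zeta\le s-2\eta+o(1)+2\tau\|\zeta\|_\infty\le s-\eta ,$$
provided $K_0$ is large and $r$ is small. By Lemma 2.3(c), $E'$ intersects the event $\sup_O|X*\zeta|\le\eta$. Since $\varphi$ is deterministic, we conclude that $\varphi*\zeta\le s$ on $O$.

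*Step 4: log-concavity.* For $\psi\in L^1(O)$ let
$$G(\psi)=\mathbb P\big(-\psi\le X\le\log(1/r)\text{ a.e. on }O\big).$$
This functional is increasing, and it is log-concave because Gaussian measures are. It is upper semicontinuous, by passing to a.e. convergent subsequences and using the reverse Fatou lemma. Hence $\{G\ge\mathbb P(E')\}$ is closed and convex.

By stationarity, this set contains $\varphi(\cdot-y)$ for all $|y|\le\sigma$. It therefore contains $\varphi*\zeta$, and so
$$G(s)\ge G(\varphi*\zeta)\ge e^{-(\Lambda+C\tau)r^{-d}}.$$
Let $r\to0$, then $K_0\to\infty$, and then $\sigma,\eta\to0$. ∎

*Proof of Theorem 2.1(ii).* Fix a small $\eta>0$ and let $r=\ell\varepsilon^{1/\alpha}$. Apply Lemma 2.4 with $s=\ell^{-\alpha}(u-\eta)$, together with Lemma 2.3(c). The event
$$-\varepsilon(u-\eta)\le W_r\le r^\alpha\log(1/r),\qquad\|\mathcal TW_r\|\le\eta\varepsilon$$
has probability at least $\exp(-N(\kappa\int(u-\eta)^{-\nu}+o(1)))$.

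Intersect it with the independent event $\|V_r\|_\infty\le\eta\varepsilon$. On the intersection, $q+\varepsilon u$ belongs to the set in (ii) if $\eta$ and $\varepsilon$ are small. By (B.2), the translation by $\varepsilon u$ costs $o(N)$ in log probability. Use Lemma 2.3(a), let $\ell\to\infty$, and then let $\eta\to0$. ∎

## 3 Application to a generalized linear inverse problem

### 3.1 Set-up

Let $x_1,\dots,x_n$ be the regular grid in $O$, with $n^{1/d}$ an integer. Fix $M<\infty$. The prior is $\Pi=\Pi_0(\cdot\mid\mathcal C)$, where $\mathcal C=\{0\le q\le M\}$. We observe independent variables
$$Y_j\sim\rho\big(\cdot\mid g(\mathcal Rq^*(x_j))\big),\qquad\rho(dy\mid\theta)=e^{\theta y-h(\theta)}\mu(dy).$$
We write $L$ for the negative log likelihood and $\Pi_n$ for the posterior. Probability statements refer to data generated by $q^*$.

**Assumption 3.1 (Operator).** $\mathcal R$ is compact on $L^2(O)$, bounded on $C(O)$, and bounded from $H^\gamma(O)$ to $H^{\gamma+\beta}(O)$ for some $\beta>0$.

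**Assumption 3.2 (Noise).** The function $h$ is finite on $\mathbb R$ and $h''>0$. The link $g$ is $C^2$, with $g'\neq0$, on a compact interval containing $\mathcal Rq(x)$ for all $q\in\mathcal C$ and $x\in O$.

**Assumption 3.3 (Truth).** We have $q^*\in C^\alpha(O)$ and $0\le q^*<M$. The boundary of $\Omega=\{q^*=0\}$ has Lebesgue measure zero.

The identity link gives the observation model of [1]. For a positive operator, $h(\theta)=e^\theta$ and $g(t)=\log(b_0+t)$ give the PET model $Y_j\sim\mathrm{Poisson}(b_0+\mathcal Rq^*(x_j))$ with background $b_0>0$. The bound $M$ only keeps the likelihood uniformly regular, and none of the limits depend on it.

From now on,
$$\varepsilon=n^{-\alpha/(2\alpha+d)},\qquad N=\varepsilon^{-\nu}=n\varepsilon^2=n^{d/(2\gamma)},\qquad m=n^{d/(2\gamma+2\beta)}.$$
For $d=1$, $m$ is the effective dimension of [1]. Since $m=o(N)$, the constraint outweighs the noise. This is why the limits below are deterministic.

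### 3.2 The posterior limit and the corrected mode

Let $\omega=h''(g(\mathcal Rq^*))\,g'(\mathcal Rq^*)^2$ be the Fisher information, and let $\|w\|_\omega^2=\int\omega w^2$. For $w\in L^2$ put $P_w=\mathcal R^\top(\omega w)$. Define
$$\begin{aligned}
I(u)&=\tfrac12\|\mathcal Ru\|_\omega^2+\kappa\int_\Omega u^{-\nu}&&\text{on }\ \mathcal U=\{u\in C^\infty(O):u>0\text{ on }\Omega\},\\
\Psi(w)&=\kappa_*\int P_w^\vartheta-\tfrac12\|w\|_\omega^2&&\text{on }\ \mathcal W=\{w\in L^2:P_w\ge0,\ P_w=0\text{ a.e. off }\Omega\}.
\end{aligned}$$
Call $\Omega$ *visible* if the range of $\mathcal R^\top$ contains a nonzero nonnegative function vanishing off $\Omega$.

**Lemma 3.4.** *$\Psi$ has a unique maximizer $w^*$, and $\Psi(w^*)=\inf I=:\mathcal E$. Every minimizing sequence $u_k$ of $I$ satisfies $\mathcal Ru_k\to w^*$ in $L^2$. If $\Omega$ is visible, then $\mathcal E>0$ and $w^*\ne0$. Otherwise $w^*=0$.*

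Write $P^*=P_{w^*}$, and let $u^*=(\nu\kappa/P^*)^{1/(1+\nu)}$ where $P^*>0$. The following is our main result.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold. Let $\delta>0$, and let $A$ be a measurable set on which $P^*$ is bounded away from zero. There is $c>0$ such that, with probability tending to one,*
$$\Pi_n\big(\|\varepsilon^{-1}\mathcal R(q-q^*)-w^*\|>\delta\big)\le e^{-cN},\tag{3.1}$$
$$\Pi_n\Big(\Big|\int_A(q/\varepsilon-u^*)\Big|>\delta\Big)\le e^{-cN}.\tag{3.2}$$
*Moreover,*
$$-\log\int e^{-L}\,d\Pi=L(q^*)+N\mathcal E+o_P(N).\tag{3.3}$$

Since $q\ge0$ and $q^*=0$ a.e. on $A$, (3.2) gives the exact $L^1(A)$ error of the posterior. Its order $\varepsilon$ is that of a direct regression problem, regardless of $\beta$.

**Theorem 3.6.** *Under the same assumptions, let $\hat q$ and $\tilde q$ minimize $f$ and $f_\kappa$ over $\mathcal C\cap H$. Then, in $L^2$ and in probability,*
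$$\varepsilon^{-1}\mathcal R(\hat q-q^*)\to0,\qquad\varepsilon^{-1}\mathcal R(\tilde q-q^*)\to w^* .$$
*Moreover, $f(\hat q)=L(q^*)+o_P(N)$, while $f_\kappa(\tilde q)=-\log\int e^{-L}d\Pi+o_P(N)$.*

Thus minimizing $f_\kappa$ recovers the location and the normalizing constant of the posterior to leading order. It requires no knowledge of $\Omega$, and it is a convex problem whenever $L$ is convex. The theorems do not describe fluctuations smaller than $\varepsilon$.

### 3.3 Gaussian approximation and coverage

For $\psi=\mathcal R^\top(\omega w)$, define $b_\psi=\langle w,w^*\rangle_\omega$. By Lemma 3.4 this equals $\lim\langle\psi,u_k\rangle$, so it depends only on $\psi$. If $\Omega$ is visible, $b_\psi$ vanishes only for $w$ in a closed hyperplane.

**Corollary 3.7.** *Suppose Assumptions 3.1–3.3 hold and $\Omega$ is visible.*

*(a) If $b_\psi\neq0$, the posterior of $\langle\psi,q-q^*\rangle/\varepsilon$ concentrates at $b_\psi$. Equal-tailed credible intervals for $\langle\psi,q\rangle$, of any fixed level in $(0,1)$, have coverage tending to zero. The TV distance from this marginal to the set of normal laws with mean $\langle\psi,\hat q\rangle$ tends to one in probability.*

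*(b) We have $\inf_\Gamma\mathrm{TV}(\Pi_n,\Gamma)\to1$ in probability, where $\Gamma$ ranges over all Gaussian measures on $C(O)$.*

Part (a) shows that the LA fails even for scalar marginals, with any choice of covariance. Part (b) rules out variational and moment-matched Gaussians as TV approximations of the full posterior.

### 3.4 Two examples

**Volterra operator.** Let $\mathcal Rq(x)=\int_0^xq$ and $\Omega=[x_0-a,x_0+a]\subset(0,1)$. Then $\omega$ is a constant $\omega_0$ on $\Omega$. The functions $P_w$, $w\in\mathcal W$, are exactly the nonnegative elements of $H_0^1(\Omega)$, and $w=-P_w'/\omega_0$. In particular $\Omega$ is visible. The Euler equation for $\Psi$ is
$$-P''=\omega_0(\nu\kappa/P)^{1/(1+\nu)},\qquad P(x_0\pm a)=0.$$
For $\gamma=1$ and $\omega_0=1$, it is solved by substituting $P\propto\cos^3t$. By concavity this solution is the maximizer. We obtain $\varepsilon=n^{-1/4}$, $w^*=0$ off $\Omega$, and
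$$w^*\Big(x_0+\frac a\pi(2t+\sin2t)\Big)=(6\kappa)^{1/4}\sqrt{\frac{4a}\pi}\,\sin t,\qquad|t|\le\frac\pi2,$$
with $\kappa$ from Remark 2.2.

**Radon transform.** Let $d=2$, and let $D$ be the open disc inscribed in $O$. Let $\chi$ be smooth, positive on $D$ and zero elsewhere. Let $\mathcal Rq$ be the Radon transform of $\chi q$, with angle and offset rescaled to $O$. By [18, Section II.5], Assumption 3.1 holds with $\beta=1/2$, and
$$\|\mathcal Ru\|\asymp\|\chi u\|_{H^{-1/2}(\mathbb R^2)}.\tag{3.4}$$
Hence $C_c^\infty(D)$ lies in the range of $\mathcal R^\top$. So $\Omega$ is visible as soon as its interior meets $D$.

**Proposition 3.8.** *In this setting, suppose that $\partial\Omega$ lies in finitely many compact smooth curves, and that $D\cap\operatorname{int}\Omega$ and $D\setminus\Omega$ are nonempty. Then $b_\psi<0$ for some nonnegative $\psi\in C_c^\infty(D\setminus\Omega)$.*

A region of zero activity therefore makes the posterior underestimate the activity somewhere else, where $q^*>0$. The error has order $\varepsilon\gg n^{-1/2}$.

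## Appendix A Proofs for the inverse problem

### A.1 Duality and approximation of the truth

*Proof of Lemma 3.4.* For $u\in\mathcal U$ and $w\in\mathcal W$ we have $\frac12\|\mathcal Ru\|_\omega^2\ge\langle P_w,u\rangle-\frac12\|w\|_\omega^2$. With (2.1), this gives $I(u)\ge\Psi(w)$.

Let $u_k$ be a minimizing sequence. By convexity and the parallelogram law, $\mathcal Ru_k$ converges to some $w$. In the inequality $I((1-t)u_k+tu)\ge\mathcal E$, use convexity of the second term, let $k\to\infty$, and differentiate at $t=0$. This yields
$$\langle P_w,u\rangle+\kappa\int_\Omega u^{-\nu}\ge\mathcal E+\tfrac12\|w\|_\omega^2\qquad\text{for all }u\in\mathcal U.$$
We may add to $u$ any nonnegative smooth function, or any smooth function vanishing on $\Omega$. Hence $w\in\mathcal W$.

The infimum of the left side over $u$ is $\kappa_*\int P_w^\vartheta$. To see this, truncate the pointwise minimizer in (2.1) to $[1/T,T]$, mollify it, and let $T\to\infty$. Thus $\Psi(w)\ge\mathcal E$. Uniqueness follows from strict concavity.

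Finally, if $w\in\mathcal W$ has $P_w\ne0$, then $\Psi(tw)>0$ for small $t>0$. If there is no such $w$, then $\Psi=-\frac12\|\cdot\|_\omega^2$ on $\mathcal W$. ∎

Extend $q^*$ to a compactly supported $C^\alpha$ function. Let $k\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$, and put $k_r=r^{-d}k(\cdot/r)$. The standard mollifier estimates are
$$\|q^**k_r-q^*\|_\infty\le C_0r^\alpha,\qquad\|q^**k_r\|_H\lesssim r^{-d/2}.\tag{A.1}$$

**Lemma A.1.** *There are $q_n\ge0$ with $q_n\to q^*$ uniformly, $\|q_n\|_H^2=o(N)$ and $\|\mathcal R(q_n-q^*)\|=o(\varepsilon)$.*

*Proof.* Let $r=\ell\varepsilon^{1/\alpha}$, and let $\zeta\ge0$ be smooth and equal to one near $\partial\Omega$. Put $q_n=q^**k_r+C_0r^\alpha\zeta$.

This function is nonnegative on $O$ for large $n$. Near $\partial\Omega$ this follows from (A.1). On the rest of $\Omega$ the convolution vanishes, and on the rest of $O$ the function $q^*$ is bounded away from zero.

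The functions $r^{-\alpha}(q^**k_r-q^*)$ are bounded, and they tend weakly to zero by the moment conditions. Since $\mathcal R$ is compact, $\limsup\|\mathcal R(q_n-q^*)\|/\varepsilon\lesssim\ell^\alpha\|\zeta\|$. Also $\limsup\|q_n\|_H^2/N\lesssim\ell^{-d}$. As $|\partial\Omega|=0$, we may take $\ell$ large and then $\|\zeta\|$ small. A diagonal argument finishes the proof. ∎

### A.2 Reduction of the likelihood

Write $z=z(q)=\mathcal R(q-q^*)/\varepsilon$. A bar denotes the step function with the same values at the grid points. For $q\in\mathcal C$, let $\theta_j(q)=g(\mathcal Rq(x_j))$ and $\xi_j=Y_j-\mathbb EY_j$. Then
$$L(q)-L(q^*)=\mathcal K(q)-Z(q),\qquad Z(q)=\sum_j\xi_j\big(\theta_j(q)-\theta_j(q^*)\big),$$
where $\mathcal K$ is a sum of $n$ Kullback–Leibler divergences.

The $j$th divergence is $\asymp\varepsilon^2z(x_j)^2$, so $\mathcal K\asymp N\|\bar z\|^2$. It equals $(\frac12+o(1))\,\omega(x_j)\varepsilon^2z(x_j)^2$ uniformly when $|z(x_j)|\le\varepsilon^{-1/2}$. For $t_j$ in a fixed bounded interval, we also have
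$$\mathbb E\exp\Big(\sum_jt_j\xi_j\Big)\le\exp\Big(C\sum_jt_j^2\Big).\tag{A.2}$$

**Lemma A.2.** *There are $\delta_n\to0$, with $\delta_nN\to\infty$, and Borel sets $\mathcal S_n\subset C(O)$ such that:*

*(a) $\Pi_0(\mathcal S_n^c)\le e^{-N/\delta_n}$, and $\mathcal S_n$ contains $\{\|q\|_H^2\le N/\delta_n\}$;*

*(b) $\mathcal R\mathcal S_n$ is covered by at most $e^{\delta_nN}$ sets of sup-norm diameter at most $\delta_n\varepsilon$;*

*(c) $\|\bar z-z\|\le\delta_n(1+\|z\|)$ on $\mathcal S_n$.*

*Proof.* By a diagonal argument, it suffices to prove these bounds for large $n$ with $C\delta$ in place of $\delta_n$, for each fixed small $\delta$. Take
$$\mathcal S_n=\{q_1+q_2:\ \|q_1\|_H\le T\sqrt N,\ \|q_2\|_\infty\le\delta\varepsilon\}.$$
For large $T=T(\delta)$, (B.1) and (B.3) give (a), and (A.1) gives $q^*\in\mathcal S_n$. By (B.4), the log covering number in (b) is $O(m)=o(N)$.

For (c), we use the inequality
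$$\|\bar v-v\|\le C\delta\|v\|+C_\delta n^{-\gamma/d}\|v\|_{H^\gamma}.\tag{A.3}$$
To prove it, extend $v$ to $\mathbb R^d$, boundedly in both norms. The Plancherel–Pólya and Bernstein inequalities bound the error from frequencies below $\delta n^{1/d}$ by $C\delta\|v\|$. They bound the error from a dyadic band at a higher frequency $\Lambda$ by $C(1+\Lambda n^{-1/d})^{d/2}\Lambda^{-\gamma}\|v\|_{H^\gamma}$. These bounds are summable since $\gamma>d/2$.

Now apply (A.3) to the image under $\mathcal R$ of the $H$-part of $q-q^*$, and note that $n^{-\gamma/d}\sqrt N=o(\varepsilon)$. The other part contributes at most $C\delta\varepsilon$. ∎

**Lemma A.3.** *Uniformly on $\mathcal C\cap\mathcal S_n$,*
$$\mathcal K(q)/N\ge\langle P^*,q/\varepsilon\rangle-\tfrac12\|w^*\|_\omega^2+c\|z-w^*\|^2-o(1).\tag{A.4}$$
*If also $\|z-v\|\le\delta\le1$ for a fixed bounded function $v$, then*
$$\mathcal K(q)/N\le\tfrac12\|v\|_\omega^2+C_v\delta+o(1).\tag{A.5}$$

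*Proof.* Write $\mathcal K/N=\int_O\Delta$, where $\Delta$ equals $\varepsilon^{-2}$ times the $j$th divergence on the $j$th grid cell. For small enough $c$, we have pointwise
$$\Delta\ge\omega w^*\bar z-\tfrac12\omega (w^*)^2+c(\bar z-w^*)^2-(w^*)^2\big(o(1)+C\mathbf 1\{|w^*|>\varepsilon^{-1/4}\}\big).$$
Where $|\bar z|\le\varepsilon^{-1/2}$, this follows from the quadratic expansion. Elsewhere it follows from $\Delta\gtrsim\bar z^2$ and Young's inequality, because $|w^*|=o(|\bar z|)$ there unless $|w^*|>\varepsilon^{-1/4}$.

Integrate, and replace $\bar z$ by $z$ using Lemma A.2(c). Since $P^*q^*=0$, we have $\langle w^*,z\rangle_\omega=\langle P^*,q/\varepsilon\rangle$. This proves (A.4).

For (A.5), use the quadratic expansion where $|\bar z|\le\varepsilon^{-1/2}$, and $\Delta\lesssim\bar z^2\le4(\bar z-v)^2$ elsewhere. ∎

### A.3 Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* Let $\mathcal J(B)=\int_{B\cap\mathcal C}e^{Z-\mathcal K}d\Pi_0$, so that $\Pi_n(B)=\mathcal J(B)/\mathcal J(\mathcal C)$.

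*Lower bound.* Fix $u\in\mathcal U$ and a small $\delta>0$. Choose a smooth $u_1>0$ on $O$ which equals $u$ near $\Omega$ and satisfies $\int_Ou_1^{-\nu}\le\int_\Omega u^{-\nu}+\delta$. The function $q_n+\varepsilon(u-u_1)$ is nonnegative for large $n$, and its squared $H$-norm is $o(N)$.

Translate by this function the event of Theorem 2.1(ii), taken with $u_1$ and $\mathcal T=\mathcal R$. By (B.2) and Lemma A.2(a), the set
$$A_n=\{q\in\mathcal C\cap\mathcal S_n:\|z-\mathcal Ru\|\le2\delta\}$$
satisfies $\Pi_0(A_n)\ge\exp(-N(\kappa\int_\Omega u^{-\nu}+\kappa\delta+o(1)))$.

The $\Pi_0$-average of $Z$ over $A_n$ is centered and has variance $O(N)$. Apply Jensen's inequality and (A.5), let $\delta\to0$, and optimize over $u$. This gives
$$\log\mathcal J(\mathcal C)\ge-N\mathcal E-o_P(N).\tag{A.6}$$

*Upper bound.* Since $\mathbb E\mathcal J(\mathcal S_n^c)\le e^{-N/\delta_n}$, we may discard $\mathcal S_n^c$. Partition $\mathcal C\cap\mathcal S_n$ according to Lemma A.2(b). Let $q^\circ$ be a fixed representative of the cell containing $q$.

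Apply (A.2) to $\sqrt{\delta_n}\,Z(q^\circ)$ and take a union bound over the cells. With probability tending to one,
$$Z(q^\circ)\le C\sqrt{\delta_n}\,N(1+\|\bar z(q)\|^2)\qquad\text{for all }q\in\mathcal C\cap\mathcal S_n.\tag{A.7}$$
Again by (A.2), uniformly in $q$,
$$\mathbb E\,e^{t(Z(q)-Z(q^\circ))}\le e^{o(N)},\qquad t=1,2.\tag{A.8}$$
Combine (A.4), (A.7) and (A.8) with Fubini's theorem and Markov's inequality. For any deterministic sets $B=B_n$ we obtain, with probability tending to one,
$$\mathcal J(B\cap\mathcal S_n)\le e^{N\|w^*\|_\omega^2/2+o(N)}\int_{B\cap\{q\ge0\}}e^{-N\langle P^*,q/\varepsilon\rangle-cN\|z-w^*\|^2}\,d\Pi_0 .\tag{A.9}$$

Now use Theorem 2.1(i) and $\Psi(w^*)=\mathcal E$. For $B=\mathcal C$, the right side is at most $e^{-N\mathcal E+o(N)}$. With (A.6) this proves (3.3), since $\Pi_0(\mathcal C)$ is a positive constant. For $B=\{\|z-w^*\|>\delta\}$, we gain a factor $e^{-c\delta^2N}$. This proves (3.1).

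Finally, let $B=\{\pm\int_A(q/\varepsilon-u^*)>\delta\}$. For small $t>0$, bound its indicator by $\exp(Nt(\pm\int_A(q/\varepsilon-u^*)-\delta))$. Apply Theorem 2.1(i) to $P=P^*\mp t\mathbf 1_A\ge0$. Taylor's theorem gives
$$\kappa_*\int P^\vartheta=\kappa_*\int (P^*)^\vartheta\mp t\int_Au^*+O(t^2).$$
So the right side of (A.9) is at most $\exp(-N(\mathcal E+t\delta-Ct^2-o(1)))$. Taking $t$ small proves (3.2). ∎

*Proof of Theorem 3.6.* Minimizers exist by the compact embedding of $H$ in $C(O)$ and Fatou's lemma. With probability tending to one, $\sum_j|\xi_j|\lesssim n$. Comparison with $q\equiv M/2$ then shows that both minimizers have $\|q\|_H^2\lesssim n$.

We claim that, with probability tending to one, all $q\in\mathcal C$ with $\|q\|_H\le n$ satisfy
$$|Z(q)|\lesssim\sqrt m\,\big(\sqrt N+\|q\|_H+\sqrt N\|\bar z\|\big).\tag{A.10}$$
To see this, fix a dyadic $T\ge1$ and consider $\{q\in\mathcal C:\|q\|_H\le T\sqrt N,\ \|\bar z\|\le T\}$. By (B.4), its image under $\mathcal R$ has sup-norm nets of radius $T\varepsilon2^{-i}$ and log cardinality $\lesssim m2^{id/(\gamma+\beta)}$.

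Chain these nets from $i=0$ until $2^{-i}\asymp\sqrt{m/n}$. All log cardinalities are $O(n)$, so (A.2) and a union bound control level $i$ by
$$CT\sqrt{mN}\,2^{-i(1-d/(2\gamma+2\beta))}.$$
These bounds are summable. The final remainder is at most $CT\varepsilon\sqrt{m/n}\sum_j|\xi_j|\lesssim T\sqrt{mN}$. The union bounds fail with probability $O(e^{-m})$, and only $O(\log n)$ values of $T$ are needed. This proves (A.10).

By Lemma A.1, (A.5) and (A.10), we have $f(q_n)-L(q^*)=o_P(N)$. On the other hand, (A.10) gives
$$f(q)-L(q^*)\ge cN\|\bar z\|^2+\tfrac14\|q\|_H^2-o(N).\tag{A.11}$$
Together with Lemma A.2(a) and (c), this proves the claims about $\hat q$.

For $u\in\mathcal U$, the function $q_n+\varepsilon u$ lies in $\mathcal C$ for large $n$, and
$$\int_O(q_n+\varepsilon u)^{-\nu}\le N\Big(\int_\Omega u^{-\nu}+o(1)\Big).$$
Using it as a competitor gives $f_\kappa(\tilde q)-L(q^*)\le N\mathcal E+o_P(N)$. By (A.11) and (A.10), it follows that $\tilde q\in\mathcal S_n$ with probability tending to one and that $Z(\tilde q)=o_P(N)$.

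By (2.1), $NP^*q/\varepsilon+\kappa q^{-\nu}\ge N\kappa_*(P^*)^\vartheta$ pointwise. So (A.4) gives
$$f_\kappa(\tilde q)-L(q^*)\ge N\big(\mathcal E+c\|z(\tilde q)-w^*\|^2-o_P(1)\big).$$
The two bounds on $f_\kappa(\tilde q)$ and (3.3) complete the proof. ∎

### A.4 Proofs of Corollary 3.7 and Proposition 3.8

*Proof of Corollary 3.7.* (a) We have $\langle\psi,q-q^*\rangle/\varepsilon=\langle w,z\rangle_\omega$, so the first two claims follow from (3.1). By Theorem 3.6, the posterior of $\langle\psi,q-\hat q\rangle/(\varepsilon b_\psi)$ concentrates at $1$. A centered normal law gives mass at most $C\delta$ to $[1-\delta,1+\delta]$, whatever its variance. This proves the third claim.

(b) Since $\mathcal E>0$, there is a set $A$ of positive measure on which $P^*$ is bounded away from zero. By (3.2), the set $E_n=\{q\ge0,\ \int_Aq\le C_1\varepsilon\}$ has posterior probability tending to one, for a suitable $C_1$.

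By (A.7) and (A.8), $\int_{\mathcal C\cap\mathcal S_n}e^{2(Z-\mathcal K)}d\Pi_0\le e^{o(N)}$ with probability tending to one. Cauchy–Schwarz and (A.6) then give, simultaneously for all Borel sets $B$,
$$\Pi_n(B\cap\mathcal S_n)\le e^{(\mathcal E+1)N}\,\Pi_0(B)^{1/2}.$$
By Anderson's inequality and Lemma 2.3(a),(b), every $L^1(A)$ ball of radius $\delta\varepsilon$ has $\Pi_0$-measure at most $e^{-c\delta^{-\nu}N}$. Fix $\delta$ so small that $\Pi_n(B\cap\mathcal S_n)\le e^{-N}$ for all such balls.

Now fix $\tau\in(0,1)$, and let $\Gamma$ be Gaussian. If $\Gamma(E_n)<\tau$, then $\mathrm{TV}(\Pi_n,\Gamma)\ge1-\tau-o_P(1)$. Otherwise, Lemma B.1 applied to $q/\varepsilon$ shows that a bounded number of these balls carry $\Gamma$-mass at least $1-\tau$. This gives the same TV bound. Both bounds are uniform in $\Gamma$, and $\tau$ is arbitrary. ∎

*Proof of Proposition 3.8.* Let $u_k$ be a minimizing sequence for $I$. By (3.4), $\chi u_k$ converges in $H^{-1/2}$ to a distribution $U$ supported in $\bar D$. Its Radon transform is $w^*\ne0$. We have $U\ge0$ on $\operatorname{int}\Omega$, and $b_\psi=\langle U,\psi/\chi\rangle$ for $\psi\in C_c^\infty(D)$.

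Suppose the conclusion fails. Then $U\ge0$ off the curves containing $\partial\Omega\cup\partial D$. There are smooth $\zeta_i$ with values in $[0,1]$, equal to one near these curves, such that $\|\zeta_i\|_{H^{1/2}}\to0$. One may take the traces on $\mathbb R^2$ of logarithmic cutoffs around the curves in $\mathbb R^3$. For every nonnegative test function $v$,
$$\langle U,v\rangle=\lim_i\langle U,v(1-\zeta_i)\rangle\ge0 .$$
So $U$ is a nonzero nonnegative measure, and $w^*\ge0$.

The normal operator of the Radon transform is convolution with a positive multiple of $|x|^{-1}$. Since $\omega\ge c$, we get $P^*\ge c\chi\,(|\cdot|^{-1}*U)>0$ a.e. on $D$. This contradicts $P^*=0$ on $D\setminus\Omega$. ∎

## Appendix B Auxiliary results

We use the following standard facts; see [19, 20]. Gaussian measures are log-concave. In particular, translation cannot increase the mass that a centered Gaussian measure gives to a symmetric convex set (Anderson's inequality).

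Let $\Phi$ be the standard normal distribution function and $H_1$ the unit ball of $H$. For Borel $B$, $t\ge0$ and $v\in H$,
$$\Pi_0(B+tH_1)\ge\Phi\big(\Phi^{-1}(\Pi_0(B))+t\big),\tag{B.1}$$
$$\Pi_0(B+v)\ge\Phi\big(\Phi^{-1}(\Pi_0(B))-\|v\|_H\big).\tag{B.2}$$
The Matérn small ball bound [21, Lemma 3] is
$$-\log\Pi_0(\|q\|_\infty\le t)\lesssim t^{-d/\alpha},\qquad0<t\le1 .\tag{B.3}$$
For $s>d/2$, the number $\mathcal N(t)$ of sup-norm balls of radius $t$ needed to cover the unit ball of $H^s(O)$ satisfies [22]
$$\log\mathcal N(t)\lesssim t^{-d/s}.\tag{B.4}$$

**Lemma B.1.** *Let $X$ be a continuous Gaussian field on $O$, not necessarily centered, with $\mathbb P(X\ge0,\ \int_AX\le C_1)\ge\tau>0$. For every $\delta>0$, there is a union of at most $C(\tau,\delta,C_1)$ balls of radius $\delta$ in $L^1(A)$ which contains $X$ with probability at least $1-\tau$.*

*Proof.* Constants below depend only on $\tau$ and $C_1$. Put $X_0=X-\mathbb EX$. Anderson's inequality gives $\mathbb P(\|X_0\|_{L^1(A)}\le C_1)\ge\tau$. Hence every linear functional of norm one on $L^1(A)$ has variance at most $C$. Gaussian concentration then gives $\mathbb E\|X_0\|_{L^1(A)}\le C$, and it follows that $\|\mathbb EX\|_{L^1(A)}\le C$.

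Let $v=1+|\mathbb EX|+(\operatorname{Var}X)^{1/2}$, so that $\int_Av\le C$. The centered field $U=X_0/v$ has variance at most one, and $\sup_A(-U)\le1$ with probability at least $\tau$. By concentration and symmetry, $\mathbb E\sup_A|U|\le C$.

By Sudakov's inequality, $A$ can be partitioned into at most $e^{C/\eta^2}$ measurable sets $A_i$, with points $y_i\in A$ such that $\mathbb E|U(x)-U(y_i)|\le\eta$ on $A_i$. Therefore
$$\mathbb E\Big\|X-\mathbb EX-v\sum_iU(y_i)\mathbf 1_{A_i}\Big\|_{L^1(A)}\le C\eta .$$
Take $\eta$ to be a small multiple of $\tau\delta$. With probability at least $1-\tau$, this norm is at most $\delta/2$ and the vector $(U(y_i))_i$ lies in a cube of side $C$. Discretizing that cube gives the required balls. ∎

## References

1. A. Katsevich and V. Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952, 2025.
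2. A. Peiretti and M. J. Kasprzak. High-dimensional skew-symmetric Laplace approximations: sharper error bounds and a hyperbolic refinement. arXiv:2612.12017, 2026.
3. Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.
4. M. J. Kasprzak, R. Giordano and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992, 2022.
5. N. Bochkina and P. Green. The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* 42, 2014.
6. R. Wang, X. Chen and S. Chewi. Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369, 2026.
7. S. Zhou, P. Ray, D. Pati and A. Bhattacharya. A mass-shifting phenomenon of truncated multivariate normal priors. *J. Amer. Statist. Assoc.* 119, 2024.
8. J. Kaipio and E. Somersalo. *Statistical and Computational Inverse Problems.* Springer, 2005.
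9. B. Knapik, A. van der Vaart and H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2011.
10. F. Monard, R. Nickl and G. Paternain. Efficient nonparametric Bayesian inference for X-ray transforms. *Ann. Statist.* 47, 2019.
11. W. Helfrich. Steric interaction of fluid membranes in multilayer systems. *Z. Naturforsch. A* 33, 1978.
12. M. E. Fisher. Walks, walls, wetting, and melting. *J. Stat. Phys.* 34, 1984.
13. P. Ferrari and H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.* 33, 2005.
14. D. Ioffe, S. Shlosman and Y. Velenik. An invariance principle to Ferrari–Spohn diffusions. *Comm. Math. Phys.* 336, 2015.
15. W. V. Li and W. Linde. Existence of small ball constants for fractional Brownian motions. *C. R. Acad. Sci. Paris Sér. I* 326, 1998.
16. N. Feldheim, O. Feldheim and S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820, 2021.
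17. C. Hainzl and R. Seiringer. General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems. *Lett. Math. Phys.* 61, 2002.
18. F. Natterer. *The Mathematics of Computerized Tomography.* Wiley, 1986.
19. V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.
20. W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.
21. A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12, 2011.
22. D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge University Press, 1996.
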